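\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\aoi}{\overline{\Delta}}

\begin{document}
\title{A Short Proof That Maximum Age First Is the Best Poll-$s$ Policy for IID Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gateway polls $n$ sensors, one at a time, and sends what it has collected to a monitor after every $s$ polls. Transmission times are independent, and all sensors share one transmission time distribution. Banik, Kaul and Sujit showed that, among policies of this form, the average age at the monitor is minimized by always polling a sensor whose age at the gateway is largest. Their proof couples two systems and compares their sorted age vectors by induction.

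We prove the same theorem from one observation. Under any policy the gateway holds $n$ of the timestamps generated so far, and under maximum age first it holds the $n$ largest. The proof looks at a single system, allows any tie-breaking rule, and uses no result on stochastic orders.
\end{abstract}

\section{Introduction}
Sensors often reach a monitor only through a gateway, which collects their updates and passes them on in batches. When all transmissions share one channel, the gateway has two things to decide: when to send a batch, and which sensor to poll next. Banik, Kaul and Sujit~\cite{BKS} fix the first decision by having the gateway send after every $s$ polls. Their main theorem settles the second when sensor transmission times are independent and identically distributed (iid) and independent of the transmissions to the monitor. The maximum age first (MAF) rule, applied to the ages at the gateway, then minimizes the average age at the monitor.

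In this work, we give a shorter proof of that theorem by following timestamps instead of ages. Each poll creates one timestamp and overwrites another. The choice of sensor has no effect on the timestamp created. It only selects the one overwritten. MAF always overwrites the oldest, so it is left with the $n$ newest, and no policy can hold anything better.

MAF is known to be optimal in several symmetric systems. Kadota et al.~\cite{Kadota} treat slotted broadcast networks by stochastic dominance. Sun, Uysal-Biyikoglu and Kompella~\cite{SUK} couple two policies and show that each delivery preserves an inequality between their sorted age vectors. Bedewy et al.~\cite{Bedewy} carry this method over to sources that generate updates at will, and their proof is the model for the one in~\cite{BKS}. The same induction on sorted vectors is used in the recent work of Wang et al.~\cite[Prop.~1]{Wang}.

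The ingredients of our argument have precedents. Keeping the $n$ largest items of a stream by repeatedly discarding the smallest is a textbook selection method. For a slotted, error-free relay, Song, G\"und\"uz and Choi~\cite[Prop.~2]{Song} prove greedy sampling optimal by counting the distinct sensors that can have been sampled. Closest to our viewpoint, Wang et al.~\cite[Sec.~IV-B]{Wang} describe the MAF state of a slotted system by its most recent update times, and use this description to bound regret. Our contribution is to notice that such a description already proves the theorem of~\cite{BKS}, so that the inductive comparison of two policies can be dropped.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:stamps} expresses the ages through timestamps. Section~\ref{sec:policy} states the theorem and a corollary. Section~\ref{sec:concl} gives an example and compares the two proofs. The whole proof of the theorem is in Appendix~\ref{app:thm}.

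\section{Problem Formulation}
\label{sec:model}
We use the model of~\cite{BKS}. There are $n$ sensors, a gateway and a monitor. Starting at time $0$, transmissions take place one after another, with no overlap and no idling. They are of two kinds.
\begin{itemize}
\item In a \emph{poll}, a sensor chosen by the gateway generates an update and transmits it. The timestamp of the update is the time at which the poll starts. When the poll ends, this update overwrites the one that the gateway held for that sensor.
\item In a \emph{send}, the gateway transmits to the monitor. When the send ends, the monitor holds the same $n$ updates as the gateway.
\end{itemize}
Given the entire past and the current decision, the length of a poll of sensor $i$ has distribution $F_i$ on $(0,\infty)$, and the length of a send has distribution $F_0$ on $[0,\infty)$. We need neither densities nor moments.

Let $u_i(t)$ be the timestamp that the monitor holds for sensor $i$ at time $t$. The age of sensor $i$ at the monitor is $\Delta_i(t)=t-u_i(t)$, and its age at the gateway is defined in the same way from the gateway's timestamp. Both nodes start with the same given timestamps $u_1(0),\ldots,u_n(0)\le 0$.

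A policy may use the past and may randomize, but it does not know the future. The age of information (AoI) of a policy $\pi$ is
\begin{align}
\aoi^{\pi}=E\left[\limsup_{T\to\infty}\frac{1}{nT}\int_0^T\sum_{i=1}^n\Delta_i(t)\,dt\right].
\label{eqn:aoi}
\end{align}
The definition in~\cite{BKS} presumes that the time average of each $\Delta_i$ converges, and it then agrees with~(\ref{eqn:aoi}).

For $s\ge1$, let $M^{(s)}$ be the set of policies that repeat the pattern of $s$ polls followed by one send. The $s$ polls need not go to distinct sensors. A policy is \emph{MAF} if each poll goes to a sensor with the largest age at the gateway, that is, with the smallest timestamp there. Ties may be broken in any way.

\section{Timestamps and Ages}
\label{sec:stamps}
Let $Z=(Z_1,Z_2,\ldots)$ be the lengths of the transmissions, in the order in which they occur. Let $\kappa_j$ be the time at which the $j$th poll starts, and $b_k$ the time at which the $k$th send ends, with $b_0=0$.

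Under any policy in $M^{(s)}$, transmission $l$ is a send exactly when $s+1$ divides $l$. Hence each $\kappa_j$ and each $b_k$ is a fixed partial sum of $Z$, whichever sensors are polled. The initial timestamps and those of the first $m$ polls form the list
\begin{align}
L_m=\bigl(u_1(0),\ldots,u_n(0),\kappa_1,\ldots,\kappa_m\bigr),
\label{eqn:list}
\end{align}
in which equal values count as separate entries. For $b_k\le t<b_{k+1}$, define
\begin{align}
G(t,Z)=nt-\bigl(\text{sum of the $n$ largest entries of }L_{ks}\bigr).
\label{eqn:G}
\end{align}
This is the total age that the monitor would have if it held the $n$ newest of these timestamps. The function $G$ is the same for all policies in $M^{(s)}$.

\section{Optimal Polling Between Sends}
\label{sec:policy}
The following is Theorem~1 of~\cite{BKS}.

\begin{theorem}
\label{thm:maf}
Suppose $F_1=\cdots=F_n=F$, and let $F_0$ and $s\ge1$ be arbitrary. If $\mu\in M^{(s)}$ is MAF, then $\aoi^{\mu}\le\aoi^{\pi}$ for every $\pi\in M^{(s)}$.
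\end{theorem}

The same argument also gives the other facts about MAF that are established in~\cite{BKS}.

\begin{corollary}
\label{cor:more}
Under the assumptions of Theorem~\ref{thm:maf}:
\begin{enumerate}
\item[(a)] Among policies in $M^{(s)}$, $\mu$ minimizes the expectation of every non-negative, non-decreasing measurable functional of the process of sorted ages at the monitor.
\item[(b)] From its second poll onward, $\mu$ visits the $n$ sensors in a fixed cyclic order. If all initial ages are positive, it does so from the first poll.
\item[(c)] Theorem~\ref{thm:maf} still holds if either policy, or both, opens with one extra send before its first poll.
\end{enumerate}
\end{corollary}

The proofs are in the appendices. Part~(a) is the stochastic ordering of~\cite[Lemma~1]{BKS}. Part~(b) is~\cite[Corollary~1]{BKS}, with a proviso about the first poll that arbitrary tie-breaking makes necessary. If all initial ages are zero, they are still equal after that poll, and MAF may choose the same sensor again. Part~(c) covers the opening send that the proof in~\cite{BKS} allows, without its assumption that both policies open in the same way.

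\section{Comparison and Conclusions}
\label{sec:concl}
As an example, take $n=3$, $s=2$, transmissions of unit length, and initial timestamps $(-3,-2,-1)$. For every policy in $M^{(2)}$, the second send ends at $b_2=6$ and
\[
L_4=(-3,-2,-1,0,1,3,4).
\]
MAF polls sensors $1,2,3,1$ and delivers the timestamps $(4,1,3)$, the three largest entries. The total age at time $6$ is $18-8=10$. Polling $1,2,1,2$ instead delivers $(3,4,-1)$, for a total age of $12$.

The proof in~\cite{BKS} builds a coupled pair of systems and sorts the ages in each. It works out how both sorted vectors change at a poll, according to the rank of the sensor that the competing policy chooses, and propagates $n$ inequalities by induction. It then transfers these to the monitor and appeals to the theory of stochastic orders to reach the AoI.

Here those steps are replaced by Lemma~\ref{lem:top}, which concerns one system and involves no calculation, and by a single expectation. What the two proofs share is that the distribution of $Z$ does not depend on the policy. This is the only use of the assumption of identical sensors. We make no claim about non-identical sensors or about the best value of $s$.

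\begin{thebibliography}{9}
\bibitem{BKS}
S.~Banik, S.~K. Kaul, and P.~B. Sujit, ``Minimizing age in gateway based update systems,'' arXiv:1903.07963, 2019.

\bibitem{Kadota}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' arXiv:1801.01803, 2018.

\bibitem{SUK}
Y.~Sun, E.~Uysal-Biyikoglu, and S.~Kompella, ``Age-optimal updates of multiple information flows,'' arXiv:1801.02394, 2018.

\bibitem{Bedewy}
A.~M. Bedewy, Y.~Sun, S.~Kompella, and N.~B. Shroff, ``Age-optimal sampling and transmission scheduling in multi-source systems,'' arXiv:1812.09463, 2018.

\bibitem{Wang}
X.~Wang, J.~Zhang, X.~Cheng, and Y.~Zhao, ``Regret for age-of-information scheduling under non-stationary channels,'' arXiv:2611.39560, 2026.

\bibitem{Song}
J.~Song, D.~G\"und\"uz, and W.~Choi, ``Optimal scheduling policy for minimizing age of information with a relay,'' arXiv:2009.02716, 2020.
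\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:maf}}
\label{app:thm}

\begin{lemma}
\label{lem:top}
After $m$ polls, the gateway holds $n$ of the entries of $L_m$. Under MAF, it holds the $n$ largest.
\end{lemma}
\begin{proof}
The gateway holds one entry per sensor, and every other entry has been overwritten. MAF overwrites an entry only when it is the smallest one held. Since no sensor's timestamp ever decreases, that entry is no larger than any entry held later.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maf}]
For $b_k\le t<b_{k+1}$, the monitor has the timestamps that the gateway held after $ks$ polls. So, by Lemma~\ref{lem:top}, every policy in $M^{(s)}$ satisfies
\begin{align}
\sum_{i=1}^n\Delta_i(t)=nt-\sum_{i=1}^n u_i(t)\ge G(t,Z),
\label{eqn:bound}
\end{align}
with equality under MAF.

Given the past and the decision, $Z_l$ has distribution $F_0$ if $s+1$ divides $l$, and $F$ otherwise. Thus, under every policy in $M^{(s)}$, the $Z_l$ are independent with these same distributions. In particular $b_k\to\infty$ almost surely, so~(\ref{eqn:bound}) covers all $t\ge0$. Averaging~(\ref{eqn:bound}) over time and taking expectations gives
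\begin{align}
\aoi^{\pi}\ge E\left[\limsup_{T\to\infty}\frac{1}{nT}\int_0^T G(t,Z)\,dt\right]=\aoi^{\mu},
\label{eqn:final}
\end{align}
where the middle term is the same under both policies because it depends only on the distribution of $Z$.
\end{proof}

\section{Proof of Corollary~\ref{cor:more}}
\label{app:cor}
\begin{proof}
(a) Among any $n$ entries of a list, the $r$th largest is at most the $r$th largest of the whole list. So, for $b_k\le t<b_{k+1}$ and $1\le r\le n$, the $r$th smallest age at the monitor is at least $t$ minus the $r$th largest entry of $L_{ks}$. By Lemma~\ref{lem:top}, equality holds under MAF. These lower bounds are functions of $Z$, whose distribution does not depend on the policy. Apply the functional and take expectations.

(b) Suppose $\kappa_j$ exceeds every initial timestamp. This holds for all $j\ge2$, and also for $j=1$ if the initial ages are positive. Polling times increase strictly, so $\kappa_j,\ldots,\kappa_{j+n-1}$ exceed all other entries of $L_{j+n-1}$. By Lemma~\ref{lem:top}, the gateway holds all of them at once, so polls $j,\ldots,j+n-1$ go to $n$ different sensors. The same is true of polls $j+1,\ldots,j+n$. Hence poll $j+n$ goes to the same sensor as poll $j$.

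(c) Let $Z_0$ be the length of the opening send, with $Z_0=0$ if there is none, and let $Z$ list the lengths that follow. The distribution of $Z$ is as before. An opening send delivers nothing new. So, if the clock is restarted at $Z_0$, we have the original system with every initial age increased by $Z_0$.

Once $ks\ge n$, the $n$ largest entries of $L_{ks}$ are the last $n$ polling times, and $G$ no longer involves the initial ages. Therefore $\sum_i\Delta_i(Z_0+t)\ge G(t,Z)$ for all large $t$, with equality under MAF. The limiting time average is unaffected by a finite shift or by a finite initial interval, so~(\ref{eqn:final}) holds for either opening of either policy.
\end{proof}

\end{document}
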